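\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rbar}{\overline{\mathbb{R}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rint}{rint}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\cl}{cl}
\newcommand{\deferred}[1]{\noindent$\longrightarrow$ Proved in Section~\ref{#1}.\par\medskip}

\title{Conjugates of composite functions without\\ piecewise linear-quadratic calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

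\begin{document}
\maketitle

\begin{abstract}
A theorem of Vielma describes the convex conjugate of a composite function $f_0+g\circ F$ through an infimum over multipliers. For a closed proper convex perturbation function, the formula is exact and the infimum is attained under (i) a relative interior condition, or (ii) mere feasibility when that function is piecewise linear-quadratic. The existing proof uses horizon functions and a closed-image theorem for (i), and the calculus of piecewise linear-quadratic functions for (ii). We prove the entire theorem from separation of convex sets and biconjugation. The main step reduces (ii) to (i) by examining a polyhedron of least dimension on which a penalty estimate fails. This step needs no theorem about polyhedra or quadratic programs. It also shows that the quadratic pieces can be replaced by arbitrary real-valued convex functions.
\end{abstract}

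\section{Introduction}

Given $f_0:\R^n\to\Rbar$, $g:\R^m\to\Rbar$ and a map $F$ from $\R^n$ to $\R^m$, we are interested in the identity
\begin{equation}\label{eq:intro}
(f_0+g\circ F)^*(v)=\min_{y\in\R^m}\big\{(f_0+\ip{y}{F})^*(v)+g^*(y)\big\}.
\end{equation}

Identities of this kind have traditionally been derived by assuming that $F$ is convex and $g$ is monotone with respect to a cone (e.g.\ \cite{BHN,Pennanen}). Vielma \cite[Theorem 3.1]{Vielma} replaces these assumptions by a condition on the perturbation function $f(x,u)=f_0(x)+g(F(x)+u)$. Let $U$ be the set of $u$ for which $f(\cdot,u)\not\equiv+\infty$. If $f$ is closed, proper and convex, that theorem yields \eqref{eq:intro} when (i) $0$ is in the relative interior of $U$, or (ii) $0\in U$ and $f$ is piecewise linear-quadratic (PWLQ). It also gives a formula with a closure when only $0\in U$ is known, as well as an inequality and optimality conditions for arbitrary data.

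Most of the depth of the theorem lies in case (ii). The proof in \cite{Vielma} obtains it from three results of Rockafellar and Wets \cite{RW}: conjugation preserves convex PWLQ functions, so does partial minimization, and such functions have subgradients throughout their domains. Our purpose is to show that case (ii) follows from case (i) by a short direct argument. If a certain penalty estimate fails for $f$, we take a polyhedral piece of least dimension on which it fails. By minimality, the inequalities that define this piece can all be deleted. What remains is a convex function whose domain is an affine set, and for such a function feasibility already implies (i).

The other ingredients are classical. The perturbation framework is Rockafellar's (see \cite[Section 11.H]{RW}), and its use for \eqref{eq:intro} follows \cite{Vielma}. The penalty estimate is Gale's bounded steepness \cite{Gale}, also known as stability \cite{Rock67} or calmness (see \cite{Burke}), and the passage from it to a multiplier goes back to \cite{Gale,Rock67}. What we contribute is the reduction just described, which is the proof of Lemma~\ref{lem:pwlq}, and the resulting short proof of the full theorem.

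Section~\ref{sec:notation} fixes notation and states the two results that we quote. Section~\ref{sec:perturbation} treats multipliers for a general perturbation function, and Section~\ref{sec:composite} states and proves the theorem. Section~\ref{sec:connection} compares the argument with earlier ones and extends it beyond quadratic pieces. The three proofs postponed from Section~\ref{sec:perturbation} are in Section~\ref{sec:proofs}.

\subsection{Notation and assumptions}\label{sec:notation}

We work in $\Rbar=\R\cup\{\pm\infty\}$ with the convention $(+\infty)+(-\infty)=+\infty$ of \cite{RW}. The Euclidean norm is $\|\cdot\|$, and $\aff$ and $\rint$ denote affine hull and relative interior. For $h:\R^p\to\Rbar$ we write $\dom(h)=\{z: h(z)<+\infty\}$ and $h^*(v)=\sup_z\{\ip{v}{z}-h(z)\}$. Convexity, closedness and the closure $\cl h$ are defined through the epigraph. The function $h$ is \emph{proper} if its domain is non-empty and it never equals $-\infty$. The proper convex functions on $\R^p$ form the class $\Gamma(\R^p)$, whose closed members form $\Gamma_0(\R^p)$.

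A \emph{polyhedron} is the solution set of finitely many non-strict affine inequalities, and a \emph{quadratic} is a polynomial of degree at most two. A function is \emph{PWLQ} if its domain is a finite union of polyhedra on each of which it agrees with a quadratic.

We freely use that conjugates are closed and convex, that $h(z)+h^*(v)\ge\ip{v}{z}$ (Fenchel's inequality), and that sums, suprema and partial infima of convex functions are convex. Beyond such elementary facts we need only the following two \cite[Theorems 11.3 and 12.2]{Rock70}.
\begin{itemize}
\item[(S)] If $C,D\subseteq\R^p$ are non-empty, convex and disjoint, then there is $a\neq0$ with $\ip{a}{c}\ge\ip{a}{d}$ for all $c\in C$ and $d\in D$.
\item[(B)] If $h\in\Gamma(\R^p)$, then $h^*\in\Gamma_0(\R^p)$ and $h^{**}=\cl h$.
\end{itemize}

\section{Perturbation functions and multipliers}\label{sec:perturbation}

For $h:\R^n\times\R^m\to\Rbar$ and $k=1,2,\dots$ define
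\begin{align*}
U(h)&:=\{u\in\R^m : h(x,u)<+\infty\text{ for some }x\in\R^n\},\\
S_k(h)&:=\{(x,u)\in\R^n\times\R^m : h(x,u)+k\|u\|<0,\ \|u\|<1/k\}.
\end{align*}
The sets $S_k(h)$ lie in $\dom(h)$, decrease as $k$ grows, and are convex when $h$ is. Emptiness of $S_k(h)$ means that the penalty $k\|u\|$ makes $h$ non-negative for all small $u$, uniformly in $x$.

\subsection{Penalty estimates}

The first lemma is the standard estimate under a relative interior condition.

\begin{lemma}\label{lem:rint}
Let $h\in\Gamma(\R^n\times\R^m)$ satisfy $h(\cdot,0)\ge0$. If $0\in\rint U(h)$, then $S_k(h)=\emptyset$ for some $k$.
\end{lemma}
\deferred{pf:rint}

The second lemma is deduced from the first.

\begin{lemma}\label{lem:pwlq}
Let $h\in\Gamma(\R^n\times\R^m)$ satisfy $h(\cdot,0)\ge0$. If $h$ is PWLQ, then $S_k(h)=\emptyset$ for some $k$.
\end{lemma}
\deferred{pf:pwlq}

\subsection{Strong duality with attainment}

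A single application of (S) turns either estimate into a multiplier.

\begin{proposition}\label{prop:mult}
Let $f\in\Gamma(\R^n\times\R^m)$ and $\varphi:=f(\cdot,0)$. Suppose that $0\in\rint U(f)$, or that $0\in U(f)$ and $f$ is PWLQ. Then for every $v\in\R^n$ there is $y\in\R^m$ with $f^*(v,y)\le\varphi^*(v)$.
\end{proposition}
\deferred{pf:mult}

\section{Composite functions}\label{sec:composite}

As in \cite{BHN,Vielma}, the map $F$ may take an additional value $+\infty_\bullet$, and $\dom(F)$ is the set where it does not. Fix arbitrary
\[
f_0:\R^n\to\Rbar,\qquad F:\R^n\to\R^m\cup\{+\infty_\bullet\},\qquad g:\R^m\to\Rbar.
\]
For $x\in\dom(F)$ and $u,y\in\R^m$ let
\[
f(x,u):=f_0(x)+g(F(x)+u),\qquad \ell_y(x):=f_0(x)+\ip{y}{F(x)},
\]
and let both be $+\infty$ for $x\notin\dom(F)$. Thus $\varphi:=f(\cdot,0)$ is the composite function $f_0+g\circ F$, and $\ell_y=f_0+\ip{y}{F}$. Finally, let $U:=U(f)$ and
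\begin{equation}\label{eq:rho}
H(v,y):=\ell_y^*(v)+g^*(y),\qquad \rho(v):=\inf_{y\in\R^m}H(v,y).
\end{equation}

\begin{theorem}[{\cite[Theorem 3.1]{Vielma}}]\label{thm:main}
The function $\rho$ is convex and
\begin{equation}\label{eq:weak}
\varphi^*(v)\le\cl\rho(v)\qquad\forall v\in\R^n.
\end{equation}
For every $(\bar v,\bar x,\bar y)\in\R^n\times\R^n\times\R^m$, the system
\begin{equation}\label{eq:sys1}
\varphi(\bar x)+\varphi^*(\bar v)=\ip{\bar v}{\bar x},\qquad
\varphi^*(\bar v)=\ell_{\bar y}^*(\bar v)+g^*(\bar y)
\end{equation}
is equivalent to the system
\begin{equation}\label{eq:sys2}
g(F(\bar x))+g^*(\bar y)=\ip{\bar y}{F(\bar x)},\qquad
\ell_{\bar y}(\bar x)+\ell_{\bar y}^*(\bar v)=\ip{\bar v}{\bar x}.
\end{equation}
Moreover, $U=\dom(g)-F(\dom(f_0)\cap\dom(F))$, and the following hold when $f\in\Gamma_0(\R^n\times\R^m)$.
\begin{enumerate}
\item If $0\in U$, then $\rho\in\Gamma(\R^n)$.
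\item If $\rho\in\Gamma(\R^n)$, then $\varphi^*=\cl\rho$.
\item If $0\in\rint U$, or if $0\in U$ and $f$ is PWLQ, then $\rho=\varphi^*\in\Gamma_0(\R^n)$ and the infimum in \eqref{eq:rho} is attained for every $v$ (its value may be $+\infty$).
\end{enumerate}
\end{theorem}

\begin{proof}
Let $X:=\dom(f_0)\cap\dom(F)$. Then
\[
\ell_y^*(v)=\sup_{x\in X}\{\ip{v}{x}-\ip{y}{F(x)}-f_0(x)\}
\]
is a supremum of functions of $(v,y)$ that are affine or identically $+\infty$. Hence $H$ is convex, and so is $\rho$.

We have $f(x,u)<+\infty$ exactly when $x\in X$ and $w:=F(x)+u\in\dom(g)$. This gives the formula for $U$. If $f\not\equiv+\infty$, then $X$ and $\dom(g)$ are non-empty and the same substitution gives
\begin{equation}\label{eq:fstar}
f^*(v,y)=\sup_{x\in X,\;w\in\dom(g)}\big\{[\ip{v}{x}-\ell_y(x)]+[\ip{y}{w}-g(w)]\big\}=H(v,y).
\end{equation}
Restricting the supremum that defines $f^*$ to $u=0$, we obtain
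\begin{equation}\label{eq:chain}
\varphi^*(v)\le\rho(v)\le H(v,y)\qquad\forall v,y.
\end{equation}
This also holds if $f\equiv+\infty$, since then $\varphi^*\equiv-\infty$. As $\varphi^*$ is closed, \eqref{eq:weak} follows.

A sum in $\Rbar$ is real only if its terms are. So each of \eqref{eq:sys1} and \eqref{eq:sys2} forces $\bar x\in\dom(F)$ and makes $f_0(\bar x)$, $g(F(\bar x))$, $\ell_{\bar y}^*(\bar v)$ and $g^*(\bar y)$ real, and we may assume this in proving their equivalence. System \eqref{eq:sys1} says that both inequalities in
\[
\ip{\bar v}{\bar x}-\varphi(\bar x)\le\varphi^*(\bar v)\le H(\bar v,\bar y)
\]
are tight, that is, that the two ends agree. The right end minus the left end equals
\[
\big[g(F(\bar x))+g^*(\bar y)-\ip{\bar y}{F(\bar x)}\big]
+\big[\ell_{\bar y}(\bar x)+\ell_{\bar y}^*(\bar v)-\ip{\bar v}{\bar x}\big].
\]
Both brackets are non-negative by Fenchel's inequality, so their sum vanishes exactly when \eqref{eq:sys2} holds.

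Now let $f\in\Gamma_0(\R^n\times\R^m)$, so that $H=f^*$ by \eqref{eq:fstar}.
\begin{enumerate}
\item By (B), $f^*$ is proper, so $\rho\not\equiv+\infty$. If $0\in U$, then $\varphi\not\equiv+\infty$, so $\rho\ge\varphi^*>-\infty$ everywhere.
\item By (B) for $f$,
\[
\rho^*(x)=\sup_{v,y}\{\ip{v}{x}-f^*(v,y)\}=f^{**}(x,0)=\varphi(x).
\]
By (B) for $\rho$, we get $\varphi^*=\rho^{**}=\cl\rho$.
\item For each $v$, Proposition~\ref{prop:mult} provides a $y$ for which equality holds throughout \eqref{eq:chain}. Thus the infimum is attained and $\rho=\varphi^*$ is closed. It is proper by item 1.\qedhere
\end{enumerate}
\end{proof}

\subsection{Sub-differential chain rule}

For any $h:\R^p\to\Rbar$ let $\partial h(z):=\{v: h(z)+h^*(v)=\ip{v}{z}\}$, which is the usual sub-differential when $h$ is convex. The chain rule is then obtained as in \cite[Corollary 3.1]{Vielma}.

\begin{corollary}\label{cor:chain}
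For every $\bar x\in\dom(\varphi)$,
\begin{equation}\label{eq:subdiff}
\partial\varphi(\bar x)\supseteq\bigcup_{\bar y\in\partial g(F(\bar x))}\partial\ell_{\bar y}(\bar x).
\end{equation}
The two sides are equal under the hypotheses of item 3 of Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
The inclusion holds because \eqref{eq:sys2} implies \eqref{eq:sys1}. Conversely, if $\bar v\in\partial\varphi(\bar x)$, item 3 supplies a $\bar y$ satisfying \eqref{eq:sys1}, and hence \eqref{eq:sys2}.
\end{proof}

\section{Connection to earlier proofs}\label{sec:connection}

\subsection{Comparison of the arguments}

The assertions of Theorem~\ref{thm:main} that precede item 3 are proved by the same conjugate calculations as in \cite{Vielma}, carried out without the Lagrangian and the parametric primal and dual problems. The substantive difference is in item 3, where \cite[Appendix A]{Vielma} proves closedness of $\rho$ and attainment separately in each case, using the following tools.

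\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.13\textwidth}p{0.38\textwidth}p{0.38\textwidth}}
\hline
 & Closedness of $\rho$ & Attainment\\
\hline
$0\in\rint U$ &
Duality of horizon and support functions \cite[Theorem 11.5]{RW} and a closedness criterion for linear images &
Subgradients at relative interior points \cite[Theorem 23.4]{Rock70}\\
PWLQ &
Preservation of the PWLQ class under conjugation and partial minimization \cite[Theorem 11.14, Proposition 11.32]{RW} &
The same preservation results, and subgradients of PWLQ functions \cite[Proposition 10.21]{RW}\\
\hline
\end{tabular}
\end{center}

Section~\ref{sec:proofs} replaces all four entries. Closedness needs no separate argument, because a multiplier for every $v$ identifies $\rho$ with a conjugate. In the relative interior case this shortcut is well known, and Lemma~\ref{lem:rint} followed by separation is the textbook argument written out.

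In the PWLQ case, every other route that we know rests on a theorem specific to polyhedra. One may quote the duality theorem for PWLQ optimization \cite[Theorem 11.42]{RW}, but it is built on the calculus in the table. One may find a primal minimizer by the Frank--Wolfe theorem \cite{FW}, linearize there and apply linear programming duality, as Dorn \cite{Dorn} does for quadratic programs. One may also treat each piece by the multiplier theorem for affine constraints \cite[Theorem 28.2]{Rock70}, which is the classical counterpart of Lemma~\ref{lem:pwlq} for a single piece and relies on polyhedral separation \cite[Theorem 20.2]{Rock70}. The proof of Lemma~\ref{lem:pwlq} uses none of these. It does not produce a primal minimizer, and it does not even use that projections of polyhedra are closed. On the other hand, the calculus of \cite{RW} also shows that $\rho$ is PWLQ. That is not part of Theorem~\ref{thm:main}, and we do not prove it.

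The devices in the proof of Lemma~\ref{lem:pwlq} have precedents. Descending to faces and discarding inactive constraints are familiar in linear and quadratic programming. Taking the worst constant over finitely many pieces appears in Robinson's work on polyhedral multifunctions \cite{Robinson}. Facial reduction \cite{BW,Scott} also passes to a face on which a qualification condition holds. It does so by modifying the dual problem, whereas here the face appears only inside a proof by contradiction and the dual problem is unchanged.

\subsection{Beyond quadratic pieces}

The proof needs only one property of quadratics: convexity on a polyhedron implies convexity on its affine hull. We can therefore weaken the PWLQ hypothesis.

\begin{corollary}\label{cor:extension}
Let $f\in\Gamma(\R^n\times\R^m)$ and $0\in U$. Suppose that $\dom(f)$ is a finite union of polyhedra $P$, on each of which $f$ agrees with a real-valued convex function defined on $\aff(P)$. Then the conclusions of item 3 of Theorem~\ref{thm:main} hold, and \eqref{eq:subdiff} is an equality.
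\end{corollary}

\begin{proof}
Agreeing on $P$ with a real-valued convex function on $\aff(P)$ is a property that passes to smaller polyhedra and survives the addition of an affine function. Use it in place of agreeing with a quadratic in Section~\ref{pf:pwlq}. The function $q$ there is then convex by hypothesis, and the rest of Sections~\ref{pf:pwlq} and~\ref{pf:mult} is unchanged. The proofs of items 1 and 3 and of Corollary~\ref{cor:chain} do not use closedness of $f$, so they apply as well.
\end{proof}

\begin{example}
The first example in \cite[Section 4.2]{Vielma} has $n=m=2$, $f_0\equiv0$, $F(x)=(0,x_2)$, and $g(w)=w_1^3/3$ for $w_1\ge0$, with $g(w)=+\infty$ otherwise. Here $f(x,u)=g(u)$ is not PWLQ and $0$ is a boundary point of $U=\R_+\times\R$. So item 3 does not apply, and \cite{Vielma} recovers an exact formula by modifying $g$ with a cone. Corollary~\ref{cor:extension} applies to the original data, since $\dom(f)$ is a half-space on which $f$ agrees with the convex function $|u_1|^3/3$.
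\end{example}

\begin{example}
A polyhedral domain alone is not enough. Let $n=m=1$, $f_0\equiv0$, $F\equiv0$, and $g(w)=-\sqrt{w}$ for $w\ge0$, with $g(w)=+\infty$ otherwise. Then $f\in\Gamma_0(\R\times\R)$, its domain is a half-plane, and $0\in U$. However, $H(0,y)=g^*(y)$ equals $1/(4|y|)$ for $y<0$ and $+\infty$ otherwise, so the infimum $\rho(0)=0$ is not attained.
\end{example}

\section{Omitted proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:rint}}\label{pf:rint}

Since $0\in\rint U(h)$, the set $L:=\aff U(h)$ is a linear subspace. If $L=\{0\}$, then $h\ge0$ everywhere and $S_1(h)=\emptyset$. Otherwise, choose a basis $e_1,\dots,e_d$ of $L$ with $\pm e_j\in U(h)$, points $(x_j^{\pm},\pm e_j)\in\dom(h)$, and a bound $M\ge0$ for the values of $h$ at these $2d$ points. For some $\varepsilon>0$, the convex hull of the vectors $\pm e_j$ contains every $w\in L$ with $\|w\|\le\varepsilon$. By convexity, each such $w$ admits an $x'$ with $h(x',w)\le M$.

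Let $(x,u)\in\dom(h)$ with $u\ne0$. Take $w:=-\varepsilon u/\|u\|$ and a corresponding $x'$. Since $\varepsilon u+\|u\|w=0$,
\[
0\le h\left(\frac{\varepsilon x+\|u\|x'}{\varepsilon+\|u\|},\,0\right)
\le\frac{\varepsilon\,h(x,u)+\|u\|M}{\varepsilon+\|u\|}.
\]
Thus $h(x,u)+(M/\varepsilon)\|u\|\ge0$, which also holds for $u=0$ by hypothesis. Hence $S_k(h)=\emptyset$ for $k\ge M/\varepsilon$.\qed

\subsection{Proof of Lemma~\ref{lem:pwlq}}\label{pf:pwlq}

Suppose that every $S_k(h)$ is non-empty. Call a polyhedron \emph{bad} if $h$ agrees on it with a quadratic and it meets every $S_k(h)$. The sets $S_k(h)$ decrease and are covered by the finitely many polyhedra that define $h$, so one of those polyhedra is bad.

Among all bad polyhedra choose one, $P$, of least dimension, and let $A:=\aff(P)$. Let $q$ equal the associated quadratic on $A$ and $+\infty$ outside $A$. Then $q$ is convex: its second derivative in any direction parallel to $A$ is constant on $A$, and is non-negative at a point of $\rint P$ because $q=h$ on $P$. Also,
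\begin{equation}\label{eq:meets}
S_k(q)\cap P=S_k(h)\cap P\neq\emptyset\qquad\forall k.
\end{equation}

Write $P=\{z\in A: a_j(z)\le0\ \ \forall j\in J\}$, where $J$ is finite (possibly empty) and each $a_j$ is affine. We may assume that no $a_j$ is constant on $A$, since such an inequality is redundant. Each polyhedron $P_j:=\{z\in P: a_j(z)=0\}$ is then empty or of smaller dimension than $P$, so it is not bad. Hence there is a $k_0$ such that $S_{k_0}(h)$ misses every $P_j$. By \eqref{eq:meets}, the convex set $S_{k_0}(q)\subseteq A$ meets $P$ and misses every $P_j$. But a segment from a point of $P$ to a point of $A\setminus P$ meets some $P_j$, namely at its last point in $P$. Therefore
\[
S_{k_0}(q)\subseteq P.
\]

It follows that $q(\cdot,0)\ge0$. Indeed, if $q(x,0)<0$, then $(x,0)\in S_{k_0}(q)\subseteq P$ and so $h(x,0)=q(x,0)<0$, contrary to hypothesis.

Finally, $U(q)$ is a projection of $A$ and hence an affine set. If $0\in U(q)$, then $0\in\rint U(q)$, and Lemma~\ref{lem:rint} shows that some $S_k(q)$ is empty. If $0\notin U(q)$, then $U(q)$ has positive distance from $0$, and $S_k(q)$ is empty once $1/k$ is smaller than that distance. Both cases contradict \eqref{eq:meets}.\qed

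\subsection{Proof of Proposition~\ref{prop:mult}}\label{pf:mult}

Since $0\in U(f)$, we have $\varphi^*(v)>-\infty$. If $\varphi^*(v)=+\infty$, any $y$ works. Otherwise let
\[
h(x,u):=f(x,u)-\ip{v}{x}+\varphi^*(v).
\]
Then $h\in\Gamma(\R^n\times\R^m)$, $U(h)=U(f)$, $\inf_x h(x,0)=0$, and $h$ is PWLQ if $f$ is. By Lemma~\ref{lem:rint} or Lemma~\ref{lem:pwlq}, some $S_k(h)$ is empty. So the convex sets
\begin{align*}
C&:=\{(u,t)\in\R^m\times\R: h(x,u)\le t\text{ for some }x\},\\
D&:=\{(u,t)\in\R^m\times\R: t+k\|u\|<0,\ \|u\|<1/k\}
\end{align*}
are disjoint. Both have the origin in their closure, since $(0,t)\in C$ for $t>0$ and $(0,t)\in D$ for $t<0$. By (S), there is therefore a non-zero linear function $\ip{a}{u}+bt$ that is non-negative on $C$ and non-positive on $D$. It is strictly negative at the interior point $(0,-1)$ of $D$, so $b>0$. With $y:=-a/b$, non-negativity on $C$ gives $h(x,u)\ge\ip{y}{u}$ for all $(x,u)$. Equivalently,
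\[
\ip{v}{x}+\ip{y}{u}-f(x,u)\le\varphi^*(v)\qquad\forall (x,u),
\]
which says that $f^*(v,y)\le\varphi^*(v)$.\qed

\end{document}
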